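# Asymptotic sequences of nearly optimal adaptive policies for arbitrary classes of Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive Markov decision processes with finitely many states and actions, a known reward function, and a transition matrix known only to lie in a class $D$. No communicating structure is assumed, so mistakes may be irreversible, and no regularity is imposed on $D$.

We determine when there is a sequence of policies whose long-run average reward converges to the optimal one for every matrix in $D$. This happens exactly when $D$ is an increasing union of classes that pass an explicit test of $N$ rounds, where $N$ is the number of states. It is also enough to have a sequence whose loss eventually stays below an explicit positive tolerance depending on the true matrix.

For $\sigma$-compact $D$, the finite subclasses settle the question, and for semialgebraic classes with rational data it is decidable. In general, even the countable subclasses do not settle it. A four-state class has such a sequence when its traps occur at the rational values of a parameter, and has none when they occur at the irrational values.

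**Keywords:** adaptive Markov decision processes, average reward, nearly optimal policies, irreversible actions, learning algorithm.

## 1 Introduction and notation

Kurano [11] constructed average-optimal adaptive policies for Markov decision processes (MDPs) with positive transition matrices, and Iki et al. [9] did so for communicating ones. The sequel [10] treats the regularly communicating case by pattern-matrix learning. Its goal is weaker than a single optimal policy: it constructs an *asymptotic sequence of adaptive policies with nearly optimal properties*.

In all these classes, no action can do permanent harm. Once some actions can, the weaker goal may be attainable although a single optimal policy does not exist. This raises the question: **for which classes of transition matrices does an asymptotic sequence exist?**

We answer it for arbitrary classes in Theorem 3.2. The answer rests on a finite recursive test. If one policy is accurate to within a fixed tolerance on a class, the class passes the test. If a class passes, a learning algorithm attains any prescribed accuracy uniformly on it, along a single trajectory and without resets.

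The closest earlier work concerns *finite* families of MDPs with reachability or parity objectives [13, 18, 4, 3]. In particular, Chatterjee, Doyen, Raskin and Sankur [4] decide whether such an objective can be met with probability arbitrarily close to one. From this literature we take the two ways of gaining information: observing a transition that some models exclude, and sampling inside an end component. For an infinite class there is a further constraint. Sampling yields only finite precision, and the precision must be chosen before the component is left.

Self-optimizing policies in general environments are studied in [8, 15], where the sufficient conditions of [15] concern countable classes without traps. Our theorem has analogues without control in the topological criterion of Dembo and Peres [6] (see also Cover [5]) and in the decomposition of non-uniformly learnable classes by Benedek and Itai [2].

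We now formulate the model. Let $S=\{1,\dots,N\}$, and let $A(i)$ be the finite nonempty action set at $i$. We write $n(\cdot)$ for cardinality and put
$$K=\{(i,a)\mid i\in S,\ a\in A(i)\},\qquad M=n(K).$$
Elements of $K$ are called *pairs*. The reward $r:K\to\mathbb R$ is known, and $\operatorname{sp}(r)=\max r-\min r$.

Let $\mathcal Q$ be the compact set of all transition matrices $q=(q_{ij}(a))$. A *class* is any subset of $\mathcal Q$. The *support* of $q$ is the set of triples $(i,a,j)$ with $q_{ij}(a)>0$, and the *row* of $q$ at $u=(i,a)$ is $q(u)=(q_{ij}(a))_{j\in S}$. For $C\subset K$, put $\|p-q\|_C=\max_{u\in C}\|p(u)-q(u)\|_\infty$.

The state and action at time $t$ form the pair $Y_t=(X_t,\Delta_t)$, and $\mathcal F_t=\sigma(Y_0,\dots,Y_t)$. Let $\Pi$ be the set of randomized history-dependent policies and $F$ the set of deterministic stationary ones. Define
$$\psi(i,q|\pi)=\liminf_{T\to\infty}\frac1T E_\pi\Big(\sum_{t<T}r(Y_t)\Bigm|X_0=i,q\Big),\qquad \psi(i,q)=\sup_{\pi\in\Pi}\psi(i,q|\pi).$$
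The *loss* of $\pi$ is $\ell(i,q|\pi)=\psi(i,q)-\psi(i,q|\pi)$.

Since a policy observes the initial state, it suffices to treat one initial state $i_0$. Following [10], we call $\{\pi^n\}\subset\Pi$ an *asymptotic sequence* for $D$ if
$$\lim_{n\to\infty}\ell(i_0,q|\pi^n)=0\quad\text{for every }q\in D.\tag{1.1}$$
The *minimax loss* of $D$ is $L(D)=\inf_\pi\sup_{q\in D}\ell(i_0,q|\pi)$, with $L(\emptyset)=0$.

For $C\subset K$, let $S(C)$ be the set of states occurring in $C$. A nonempty $C$ is a *$q$-component* (an end component) if two conditions hold:

- every transition of positive probability from a pair in $C$ leads into $S(C)$;
- these transitions make $S(C)$ strongly connected.

An *exit* of $C$ is a pair $(i,a)\notin C$ with $i\in S(C)$. We use the following known facts.

**Lemma 1.1** ([12, Chapters 8 and 9], [16], [1]). *Let $q\in\mathcal Q$.*

(i) *Some $f\in F$ is optimal from every state, and $\psi(i,q)=\max_a\sum_jq_{ij}(a)\psi(j,q)$.*

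(ii) *For each $f\in F$ there is a function $w_f$ on $S$ with*
$$\psi(i,q|f)+w_f(i)=r(i,f(i))+\sum_jq_{ij}(f(i))w_f(j).$$
*On each set of matrices with a fixed support, $\psi(i,q|f)$ is a continuous rational function of $q$.*

(iii) *The MDP restricted to a $q$-component $C$ has a constant optimal average reward $\psi_C(q)$. There is a function $w$ on $S$ such that*
$$r(i,a)+\sum_jq_{ij}(a)w(j)\le\psi_C(q)+w(i)\quad\text{for all }(i,a)\in C.$$

(iv) *Under any policy, the set $C_\infty$ of pairs used infinitely often is almost surely a $q$-component.*

By (i), the numbers
$$d_q(i,a)=\psi(i,q)-\sum_jq_{ij}(a)\psi(j,q)$$
are nonnegative. We call $(i,a)$ *$q$-safe* if $d_q(i,a)=0$.

If $C$ is a $q$-component, then $\psi(\cdot,q)$ is constant on $S(C)$. Indeed, by (i), the states minimizing it over $S(C)$ are closed under the transitions of $C$. Put
$$d_q(C)=\psi(i,q)-\psi_C(q)\ge0\qquad(i\in S(C)).$$
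We call $C$ *$q$-deficient* if $d_q(C)>0$. A deficient component necessarily has an exit.

Let $\delta(q)$ be the least positive entry of $q$. Let $\gamma(q)$ be the least positive number among $1$, the $d_q(u)$ and the $d_q(C)$. The *tolerance* of $q$ is
$$\varepsilon_0(q)=\gamma(q)\Big(\frac{\delta(q)}{4M}\Big)^{N}>0.\tag{1.2}$$

Section 2 introduces the test and proves the lemmas about it. Section 3 gives the learning algorithm and the main theorem. Examples are worked out in Section 4.

## 2 Preliminary lemmas

Let $\Phi_q$ be the event that either some pair that is not $q$-safe is used, or there is a $q$-deficient component $C$ with $Y_t\in C$ for all large $t$. A path belongs to $\Phi_q$ whenever one of its tails does. We abbreviate
$$\varphi(i,q|\pi)=P_\pi(\Phi_q\mid X_0=i,q).$$

**Lemma 2.1.** *For all $i,q,\pi$, we have $\ell(i,q|\pi)\ge\gamma(q)\,\varphi(i,q|\pi)$.*

*Proof.* By the definition of $d_q$,
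$$E_\pi\psi(X_T,q)=\psi(i,q)-E_\pi\sum_{t<T}d_q(Y_t).$$
By Lemma 1.1(iv), $\psi(X_T,q)$ is almost surely eventually equal to $\psi_{C_\infty}(q)+d_q(C_\infty)$. Letting $T\to\infty$ gives
$$\psi(i,q)-E_\pi\psi_{C_\infty}(q)=E_\pi\Big[\sum_{t\ge0}d_q(Y_t)+d_q(C_\infty)\Big].\tag{2.1}$$

Let $C$ be a $q$-component and take $w$ from Lemma 1.1(iii). Whenever $Y_t\in C$,
$$r(Y_t)\le\psi_C(q)+w(X_t)-E_\pi[w(X_{t+1})|\mathcal F_t].$$
The strong law for bounded martingale differences gives $\limsup_TT^{-1}\sum_{t<T}r(Y_t)\le\psi_{C_\infty}(q)$ almost surely. Hence $\psi(i,q|\pi)\le E_\pi\psi_{C_\infty}(q)$ by Fatou's lemma, and the loss is at least the quantity (2.1).

Finally, if $C_\infty$ is contained in a component $C$, then $d_q(C_\infty)\ge d_q(C)$. So the bracket in (2.1) is at least $\gamma(q)$ on $\Phi_q$. ∎

For a class $B$, put
$$B[i,a,j]=\{p\in B\mid p_{ij}(a)>0\},\qquad B[q,C,\eta]=\{p\in B\mid \|p-q\|_C\le\eta\}.$$
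We define sets $G_k(B)\subset S$ and $K_k(B)\subset K$ for all classes simultaneously. Start with $G_0(B)=S$. Given $G_k$, let
$$K_k(B)=\big\{(i,a)\bigm| (i,a)\text{ is }q\text{-safe for all }q\in B,\text{ and }j\in G_k(B[i,a,j])\text{ for all }j\in S\big\}.\tag{2.2}$$
A state $i$ belongs to $G_{k+1}(B)$ if both of the following hold.

**(T1)** $K_k(B)$ contains a pair at $i$.

**(T2)** For every $q\in B$ and every $q$-deficient component $C$ with $i\in S(C)$, there is $\eta>0$ such that $K_k(B[q,C,\eta])$ contains an exit of $C$.

We say that $B$ *passes the test* if $i_0\in G_N(B)$.

In words, the controller must have an action that is safe for all models still possible. If one of these models requires leaving $C$, he must also be able to leave safely after measuring the rows of $C$ to some finite precision.

**Lemma 2.2.** *We have $G_k(\emptyset)=S$ and $K_k(\emptyset)=K$. If $B'\subset B$ and $k'\le k$, then $G_k(B)\subset G_{k'}(B')$ and $K_k(B)\subset K_{k'}(B')$.*

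*Proof.* The first assertion and the monotonicity in $B$ follow by induction on $k$, since $B[i,a,j]$ and $B[q,C,\eta]$ increase with $B$. For monotonicity in $k$, start from $G_1\subset G_0$. If $G_{k+1}\subset G_k$ for all classes, then $K_{k+1}\subset K_k$ by (2.2), and hence $G_{k+2}\subset G_{k+1}$. ∎

**Lemma 2.3.** *If some $\pi\in\Pi$ satisfies $\ell(i_0,q|\pi)<\varepsilon_0(q)$ for all $q\in B$, then $B$ passes the test.*

*Proof.* Put $\lambda(q)=\delta(q)/(4M)$. By Lemma 2.1, it suffices to prove the following for all $k$, $i$ and $B$.

$(\mathrm a_k)$ If some $\pi$ has $\varphi(i,q|\pi)<\lambda(q)^k$ for all $q\in B$, then $i\in G_k(B)$.

Statement $(\mathrm a_0)$ is trivial. Assume $(\mathrm a_k)$. We first deduce:

$(\mathrm b_k)$ If some $\pi$ with $\pi_0(a|i)=1$ has $\varphi(i,q|\pi)<\delta(q)\lambda(q)^k$ for all $q\in B$, then $(i,a)\in K_k(B)$.

Indeed, $\varphi(i,q|\pi)<1$ shows that $(i,a)$ is $q$-safe. Let $\pi'$ be the continuation of $\pi$ after the history $(i,a,j)$. For $q\in B[i,a,j]$,
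$$\delta(q)\,\varphi(j,q|\pi')\le q_{ij}(a)\,\varphi(j,q|\pi')\le\varphi(i,q|\pi).$$
So $(\mathrm a_k)$ gives $j\in G_k(B[i,a,j])$, which proves $(\mathrm b_k)$.

Now suppose that $\varphi(i,p|\pi)<\lambda(p)^{k+1}$ for all $p\in B$. Some action $a$ has $\pi_0(a|i)\ge1/M$. Conditioning on this first action multiplies $\varphi$ by at most $M$. Thus $(\mathrm b_k)$ gives (T1).

For (T2), let $q\in B$ and let $C$ be $q$-deficient with $i\in S(C)$. Put $\sigma=\min\{t\mid Y_t\notin C\}$. Since $\{\sigma=\infty\}\subset\Phi_q$, we have $\sigma<\infty$ with probability greater than $3/4$ under $q$. In that case $Y_\sigma$ is almost surely an exit of $C$.

Hence there are an exit $u=(j,b)$ and a *finite* set $H$ of histories
$$h=(y_0,\dots,y_t),\qquad y_0,\dots,y_{t-1}\in C,\quad y_t=u,$$
each of positive probability under $q$, such that
$$\sum_{h\in H}P_\pi(h|q)>\frac1{2M}.$$
These histories are disjoint events. Each $P_\pi(h|p)$ is a polynomial in the rows of $p$ on $C$ alone. We can therefore choose $\eta>0$ such that
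$$P_\pi(h|p)\ge\tfrac12P_\pi(h|q)\qquad\text{for }h\in H,\ \|p-q\|_C\le\eta.$$

Let $\pi^h$ be the policy that starts at $j$ with the action $b$ and then acts as $\pi$ does after $h$. Let $\pi'$ draw $h\in H$ with probability proportional to $P_\pi(h|q)$ and follow $\pi^h$. Conditioning on the observed history turns this finite mixture into one policy in $\Pi$, which induces the same law under every transition matrix.

For $p\in B[q,C,\eta]$ we obtain
$$\varphi(i,p|\pi)\ge\sum_{h\in H}P_\pi(h|p)\,\varphi(j,p|\pi^h)\ge\frac1{4M}\,\varphi(j,p|\pi').$$
Thus $\varphi(j,p|\pi')<\delta(p)\lambda(p)^k$. By $(\mathrm b_k)$, $u\in K_k(B[q,C,\eta])$. This proves (T2), and hence $(\mathrm a_{k+1})$. ∎

The next lemma is needed only for $\sigma$-compact classes. The *type* of $q$ consists of its support, its safe pairs and its deficient components. There are finitely many types. Call a class *tame* if its members of each type form a compact set.

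**Lemma 2.4.**

(i) *Every $\sigma$-compact class is an increasing union of tame classes.*

(ii) *If a tame class fails the test, so does some subclass with at most $M^N$ members.*

*Proof.* (i) The matrices with a given support form a locally closed set. On it, $d_q(u)$ and $d_q(C)$ are continuous by Lemma 1.1. Hence the matrices of each type form a locally closed, and so $\sigma$-compact, set. Exhaust its intersection with the class by compact sets, and take the union over the types.

(ii) For a finite class, (T2) is equivalent to the same condition with $\eta=0$. Consider two tuples $(q^1,\dots,q^s)$ and $(p^1,\dots,p^s)$ such that $p^l$ has the type of $q^l$ for each $l$, and
$$q^l(u)=q^{l'}(u)\ \Longrightarrow\ p^l(u)=p^{l'}(u).$$
Induction on $k$, using Lemma 2.2, gives for every set $J$ of indices
$$G_k(\{p^l\}_{l\in J})\subset G_k(\{q^l\}_{l\in J}),\qquad K_k(\{p^l\}_{l\in J})\subset K_k(\{q^l\}_{l\in J}).\tag{2.3}$$
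Indeed, the subclasses in (2.2) have the same index sets for both tuples. Those in (T2) have index sets at least as large for the $p$'s as for the $q$'s.

It follows that, for tame $B$, the set of tuples in $B^s$ with $u\notin K_k(\{q^1,\dots,q^s\})$ is closed. To see this, take a convergent sequence of such tuples. Pass to a subsequence on which the types and the equalities between rows are constant. The limit has the same types and satisfies the same equalities, so (2.3) applies.

We now prove by induction on $k$ that, for tame $B$, each relation $i\notin G_k(B)$ or $u\notin K_k(B)$ already holds for a subclass with at most $M^k$ members. For $G_0$ there is nothing to prove. The assertion for $G_k$ implies that for $K_k$: use either one member for which $u$ is unsafe, or a subclass of the tame class $B[i,a,j]$.

Suppose that $i\notin G_{k+1}(B)$. If (T1) fails, take the union of such subclasses over the pairs at $i$. It has at most $M^{k+1}$ members and also violates (T1).

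Otherwise (T2) fails for some $q$ and $C$. For each exit $u$ and each $n$, the tame class $B[q,C,1/n]$ contains an $M^k$-tuple whose $K_k$ omits $u$. By compactness and the closedness just proved, $B[q,C,0]$ contains such a tuple too. The matrix $q$ together with these tuples forms a class violating (T2). Its size is at most $1+(M-1)M^k\le M^{k+1}$. ∎

## 3 Permitted-action learning algorithms

Let $B$ pass the test, and let $0<\varepsilon<1$. Put
$$\rho_n=\sqrt{\frac1{2n}\log\frac{4MNn^2}{\varepsilon}}.$$
Let $\hat q_n(u)$ be the empirical distribution of the states that followed the first $n$ uses of the pair $u$.

As in [10], the algorithm keeps track of the states found so far. Here their number determines how many rounds of the test an action has to survive. The alternation of exploration with certainty-equivalence control is classical (cf. [7]), as are confidence bounds valid at all times (cf. [14]).

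**PALA$(B,\varepsilon)$:**

1. At time $t$, put $E_t=\{X_0,\dots,X_t\}$. Let $B_t$ consist of those $p\in B$ that give positive probability to every transition observed so far and satisfy $\|p(u)-\hat q_n(u)\|_\infty\le\rho_n$ for every estimate $\hat q_n(u)$ obtained so far.

2. Call the pairs in
$$R_t=K_{N-n(E_t)}(B_t)\tag{3.1}$$
*permitted* at time $t$.

3. Divide time into episodes $\nu=1,2,\dots$. Episode $\nu$ has a first phase of $\nu$ steps and a second phase of $\nu^2$ steps. In the first phase, choose uniformly among the permitted actions at the current state.

4. At the start of the second phase, form the empirical transition matrix, with arbitrary rows at unused pairs. Allow only the permitted actions at visited states, and all actions at the other states. Choose $f_\nu\in F$ that is optimal from every state in this MDP.

5. In the second phase, use $f_\nu(X_t)$ if it is permitted. Otherwise use the first permitted action in a fixed order.

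All these objects are functions of a finite history, so no measurability assumption on $B$ is needed.

**Lemma 3.1.** *Along every run, $R_t$ increases with $t$, and*
$$E_t\subset G_{N-n(E_t)+1}(B_t).\tag{3.2}$$
*In particular, there is always a permitted action at the current state.*

*Proof.* The sets $B_t$ decrease and the sets $E_t$ increase, so $R_t$ increases by Lemma 2.2.

For $t=0$, (3.2) says that $B$ passes the test. Suppose it holds at time $t$. By (T1), a permitted action exists at $X_t$, and the algorithm uses one. The states of $E_t$ satisfy (3.2) at time $t+1$ by Lemma 2.2. If $j=X_{t+1}$ is a new state, then (2.2) gives
$$j\in G_{N-n(E_t)}(B_t[X_t,\Delta_t,j])\subset G_{N-n(E_{t+1})+1}(B_{t+1}),$$
because $n(E_{t+1})=n(E_t)+1$ and $B_{t+1}\subset B_t[X_t,\Delta_t,j]$. ∎

**Theorem 3.1.** *If $B$ passes the test, the policy $\pi$ constructed by* PALA$(B,\varepsilon)$ *satisfies*
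$$\ell(i_0,q|\pi)\le\varepsilon\operatorname{sp}(r)\quad\text{for all }q\in B.$$
*In particular, $L(B)=0$.*

*Proof.* Fix $q\in B$, and let $\zeta=\min\{t\mid q\notin B_t\}$. The outcomes of successive uses of a pair can be realized as an i.i.d. sequence. Hoeffding's inequality therefore gives
$$P_\pi(\zeta<\infty)\le MN\sum_{n\ge1}2e^{-2n\rho_n^2}=\sum_{n\ge1}\frac{\varepsilon}{2n^2}<\varepsilon.\tag{3.3}$$
The increasing sets $E_t$ and $R_t$ are eventually constant, say equal to $E_\infty$ and $R_\infty$. Write $C=C_\infty$. Clearly $C\subset R_\infty$.

*Step 1. Almost surely, $R_\infty$ contains no exit of $C$.*

Consider a sequence of at most $N$ pairs whose consecutive transitions have positive probability under $q$. Suppose an episode $\nu\ge N$ starts at its initial state, with all its pairs permitted. Since permitted pairs stay permitted, the sequence is then followed with conditional probability at least $(\delta(q)/M)^N$.

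There are finitely many such sequences. By the conditional Borel–Cantelli lemma, almost surely each one for which this situation occurs infinitely often is followed infinitely often.

Some state $j\in S(C)$ starts infinitely many episodes. By strong connectivity, every pair of $R_\infty$ at a state of $S(C)$ is the last term of such a sequence, starting at $j$ and contained in $R_\infty$. That pair is therefore used infinitely often, and belongs to $C$.

*Step 2. Almost surely on $\{\zeta=\infty\}$, the component $C$ is not $q$-deficient.*

Suppose it is. Choose $s$ with $E_s=E_\infty$, and put $k=N-n(E_\infty)$. We have $q\in B_s$, and $S(C)\subset G_{k+1}(B_s)$ by (3.2). By (T2), there are $\eta>0$ and an exit $u$ of $C$ with $u\in K_k(B_s[q,C,\eta])$.

Every pair of $C$ is used infinitely often, $\rho_n\to0$, and $q\in B_t$ for all $t$. Hence $B_t\subset B_s[q,C,\eta]$ for large $t$. Lemma 2.2 now gives $u\in R_t$, contradicting Step 1.

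*Step 3. Almost surely, $T^{-1}\sum_{t<T}r(Y_t)\to\psi_C(q)$.*

In all late episodes the process stays in $S(C)$, and by Step 1 the permitted pairs there are exactly those of $C$. The empirical rows on $C$ converge to those of $q$ and eventually have the same support. So $f_\nu$, restricted to $S(C)$, is optimal for the empirical MDP restricted to $C$.

By the continuity in Lemma 1.1(ii) and the finiteness of $F$, for all large $\nu$ we have
$$\psi(j,q|f_\nu)=\psi_C(q)\qquad(j\in S(C)).$$
Moreover, $f_\nu$ is followed throughout the second phase.

Let $w_t=w_{f_\nu}$ when $t$ is in the second phase of episode $\nu$, and let $w_t=0$ otherwise. Here $w_f$ is taken for the true matrix $q$. The variables
$$\xi_t=w_t(X_{t+1})-E_\pi[w_t(X_{t+1})|\mathcal F_t]$$
are bounded martingale differences. In all late second phases, Lemma 1.1(ii) gives
$$r(Y_t)=\psi_C(q)+w_t(X_t)-w_t(X_{t+1})+\xi_t.$$
Up to time $T$ there are $O(T^{1/3})$ episodes and $O(T^{2/3})$ first-phase steps. Summing, and using $\sum_{t<T}\xi_t=o(T)$ almost surely, proves Step 3.

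*Step 4. The loss.*

By Step 3 and bounded convergence, $\psi(i_0,q|\pi)=E_\pi\psi_{C_\infty}(q)$. Before time $\zeta$, only $q$-safe pairs are used. Hence $\psi(X_{t\wedge\zeta},q)$ is a bounded martingale, and its limit $Z$ has mean $\psi(i_0,q)$.

By Step 2, $Z=\psi_{C_\infty}(q)$ on $\{\zeta=\infty\}$. Both variables lie between $\min r$ and $\max r$, so (3.3) gives
$$\ell(i_0,q|\pi)=E_\pi[Z-\psi_{C_\infty}(q)]\le\varepsilon\operatorname{sp}(r).\qquad∎$$

We can now answer the question of Section 1.

**Theorem 3.2.** *For an arbitrary class $D\subset\mathcal Q$, the following are equivalent.*

(i) *$D$ has an asymptotic sequence.*

(ii) *There are policies $\pi^n$ with $\limsup_n\ell(i_0,q|\pi^n)<\varepsilon_0(q)$ for every $q\in D$.*

(iii) *$D$ is the union of classes $D_1\subset D_2\subset\cdots$, each of which passes the test.*

(iv) *$D$ is the union of classes $D_1\subset D_2\subset\cdots$ with $L(D_n)=0$ for every $n$.*

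*Proof.* Since $\varepsilon_0(q)>0$, (i) implies (ii). Given (ii), put
$$D_n=\{q\in D\mid \ell(i_0,q|\pi^m)<\varepsilon_0(q)\text{ for all }m\ge n\}.$$
These classes increase to $D$. Lemma 2.3, applied with $\pi^n$, shows that $D_n$ passes the test. Thus (iii) holds.

Theorem 3.1 shows that (iii) implies (iv). Given (iv), choose a policy with loss at most $1/n$ throughout $D_n$. These policies form an asymptotic sequence. ∎

The implication from (i) to (iv) is not a formal one. A pointwise convergent sequence of functions need not converge uniformly on each of countably many pieces covering its domain. The proof uses the given policies only to verify the test, and then replaces them.

**Corollary 3.1.** *Let $D$ be nonempty with $\varepsilon_*=\inf_{q\in D}\varepsilon_0(q)>0$. If $D$ passes the test, then $L(D)=0$. Otherwise $L(D)\ge\varepsilon_*$.*

*Proof.* The first assertion is Theorem 3.1. If $L(D)<\varepsilon_*$, then $D$ passes by Lemma 2.3. ∎

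**Corollary 3.2.**

(i) *A $\sigma$-compact class has an asymptotic sequence if and only if each of its finite subclasses has one. It suffices to check subclasses with at most $M^N$ members.*

(ii) *Suppose that $r$ is rational and that $D$ is given by a Boolean combination of polynomial inequalities with rational coefficients. Then the existence of an asymptotic sequence for $D$ is decidable.*

*Proof.* (i) Necessity is clear. A finite class with an asymptotic sequence passes the test, by Lemma 2.3 applied to a late term of the sequence. If all subclasses of $D$ with at most $M^N$ members pass, then all tame subclasses pass by Lemma 2.4(ii). Lemma 2.4(i) now gives condition (iii) of Theorem 3.2.

(ii) A semialgebraic set is $\sigma$-compact, so we must decide whether every $M^N$-tuple from $D$ passes the test. For a tuple, the outcome is computed by a finite recursion from the types of its entries and the equalities between their rows.

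Each type has a computable semialgebraic description. Indeed, on a fixed support, the functions $\psi(i,q|f)$ are obtained by solving linear systems for stationary distributions and absorption probabilities, and $\psi(i,q)$ and $\psi_C(q)$ are finite maxima of such functions. The question is therefore a first-order sentence over the reals, which is decidable by Tarski's theorem [17]. ∎

For a regularly communicating matrix, $\psi(\cdot,q)$ is constant and every pair is safe. Since every deficient component has an exit, any class $B$ of such matrices has $K_k(B)=K$ and $G_k(B)=S$ for all $k$. Thus the class treated in [10] passes the test, and the algorithm permits every action on it.

## 4 Examples

**Example 4.1.** Let $I=[1/3,2/3]$ and $i_0=1$. Consider the matrices $q(\theta,x)$ of Table 4.1, with $\theta\in I$ and $x\in\{1/4,3/4\}$.

Table 4.1: Data of the four-state MDPs

| state $i$ | action $a$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $r(i,a)$ |
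|---|---|---|---|---|---|---|
| 1 | 1 | $1-\theta$ | $\theta$ | 0 | 0 | 1/2 |
| 1 | 2 | 0 | 0 | $x$ | $1-x$ | 1/2 |
| 2 | 1 | 1 | 0 | 0 | 0 | 1/2 |
| 3 | 1 | 0 | 0 | 1 | 0 | 1 |
| 4 | 1 | 0 | 0 | 0 | 1 | 0 |

The controller can sample $\theta$ in the component $C=\{(1,1),(2,1)\}$, or leave for good by the exit $(1,2)$. If $x=1/4$, the exit is unsafe. If $x=3/4$, the component is deficient. All these matrices have the same support, and $\delta(q)=\gamma(q)=1/4$.

For a set $\Theta\subset I$ of parameter values at which the exit is a trap, let
$$D_\Theta=\{q(\theta,1/4)\mid\theta\in\Theta\}\cup\{q(\theta,3/4)\mid\theta\in I\setminus\Theta\}.$$
For $B\subset D_\Theta$, let $B^-$ and $B^+$ be the sets of $\theta$ occurring in $B$ with $x=1/4$ and $x=3/4$, respectively.

Condition (T2) requires each point of $B^+$ to have a neighbourhood missing $B^-$. Conversely, this property is inherited by subclasses and gives $G_k(B)=S$ for all $k$ by induction. Hence
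$$B\text{ passes the test}\iff\overline{B^-}\cap B^+=\emptyset.\tag{4.1}$$
By Corollary 3.1, $L(D_\Theta)=0$ exactly when $\Theta$ is closed. Theorem 3.2 gives:

*$D_\Theta$ has an asymptotic sequence if and only if $\Theta$ is an $F_\sigma$ set.*

To see this, suppose that the classes $D_n$ increase to $D_\Theta$ and satisfy (4.1). Then $\overline{D_n^-}$ misses $D_m^+$ for every $m\ge n$, so $\Theta=\bigcup_n\overline{D_n^-}$. Conversely, if closed sets $\Theta_n$ increase to $\Theta$, take $D_n^-=\Theta_n$ and $D_n^+=I\setminus\Theta$.

So an asymptotic sequence exists when $\Theta$ consists of the rationals of $I$. By Baire's theorem, none exists when $\Theta$ consists of the irrationals. In the latter case every countable subclass still has one, by (4.1) and Corollary 3.2(i). The $\sigma$-compactness assumption in that corollary therefore cannot be dropped.

A single optimal policy exists only if $\Theta=\emptyset$ or $\Theta=I$. If some member has $x=3/4$, such a policy must exit after some finite history, and that history has positive probability under every member.

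The rational case also separates (1.1) from its discounted counterpart. Let $\sigma$ be the time at which the exit is used. The expected $(1-\tau)$-discounted reward of a policy, multiplied by $\tau$, equals
$$\tfrac12+(x-\tfrac12)\,y(\theta),\qquad y(\theta)=E_\pi(1-\tau)^{\sigma+1},$$
and $y$ is continuous in $\theta$. If these normalized rewards converged to the optimal average reward along some sequence $(\tau_n,\pi^n)$ for every member, continuous functions would converge pointwise to the indicator of the irrationals. This is impossible by Baire's theorem.

**Example 4.2.** We modify Example 4.1 so that sampling must end before the decision is made. Give states 1 and 2 reward $0$, and let $(1,2)$ lead to a new state 5 with reward $1/2$. At state 5, action 1 stays there. Action 2 leads to states 3 and 4 with probabilities $x$ and $1-x$.

Now $C$ is deficient for every member. At state 5 nothing further can be learned, so for $k\ge1$ we have $5\in G_k(B)$ exactly when $B^-$ or $B^+$ is empty. Applying (T2) to $C$, and arguing by induction as before, we find that $B$ passes the test exactly when
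$$\overline{B^-}\cap B^+=B^-\cap\overline{B^+}=\emptyset.$$
The argument of Example 4.1 then shows that an asymptotic sequence exists if and only if both $\Theta$ and $I\setminus\Theta$ are $F_\sigma$ sets.

Table 4.2 summarizes the two examples.

Table 4.2: Attainable goals for four sets of traps

| $\Theta$ | one optimal policy (Ex. 4.1) | $L=0$ (Ex. 4.1) | asymptotic sequence (Ex. 4.1) | asymptotic sequence (Ex. 4.2) |
|---|---|---|---|---|
| $[1/3,1/2]$ | no | yes | yes | yes |
| $[1/3,1/2)$ | no | no | yes | yes |
| rationals | no | no | yes | no |
| irrationals | no | no | no | no |

**Example 4.3.** The tolerance (1.2) must be exponentially small in $N$. Let $N\ge4$ and $i_0=1$, and give each of the states $1,\dots,N-2$ exactly $m\ge2$ actions. States $N-1$ and $N$ are absorbing, with one action each. The reward is $1$ at $N$ and $0$ elsewhere.

Fix $0<\delta\le1/2$. For $z\in\{1,\dots,m\}^{N-2}$, define $q^z$ as follows. At a state $k\le N-2$, action $z_k$ leads to $k+1$ with probability $\delta$ and to $N$ otherwise. Every other action leads to $N$. Then $\psi(1,q^z)=1$ and $\delta(q^z)=\gamma(q^z)=\delta$.

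The loss of a policy under $q^z$ is $\delta^{N-2}$ times the probability that it chooses the actions $z$ along the path $1,2,\dots,N-2$. These probabilities sum to one over $z$. So the minimax loss of this finite class is
$$(\delta/m)^{N-2}=\gamma(q^z)\,\frac{\delta(q^z)^{N-3}}{m^{N-2}}>0,$$
and uniformly random actions attain it. In particular, the class has no asymptotic sequence.

Letting $\delta\to0$ shows that the exponent of $\delta(q)$ in (1.2) cannot be lowered below $N-3$, even with a different positive constant depending on $N$ and $M$.
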